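# The drain number gives the approximation exponent of MAP for sparse belief networks, under a circuit hardness assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable instantiation (MAP) of a belief network is NP-hard even without evidence. We ask how well it can be approximated when the graph is prescribed and only the tables vary. Let the *drain number* $\tau_w$ be the least size of a descendant-closed set of nodes whose removal leaves treewidth at most $w$. For $q$-state variables, solving the remainder exactly and filling in this set greedily loses a factor of at most $q^{\tau_w}$.

We prove a converse for every topology. For each $\varepsilon>0$ and each sufficiently large $n$-node graph, with $w=n^\varepsilon$, a non-uniform reduction encodes 3-colouring instances of size $n^\delta$ in the tables of that graph, with a gap of $2^{\tau_w/n^\varepsilon}$. Both $\delta$ and the number of states depend only on $\varepsilon$.

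Consequently, each class of graphs of in-degree $O(\log n)$ has a combinatorially defined exponent $\gamma$ such that ratio $2^{n^{\gamma+\varepsilon}}$ is achievable in subexponential time for every fixed number of states. No exponent below $\gamma$ has this property, provided that 3-colouring on $m$ vertices needs circuits of size $2^{m^{\Omega(1)}}$ for all large $m$. The proof rests on a fault-tolerant analogue of the grid-minor theorem, valid for every subadditive cost of faults. It also covers networks with evidence and pairwise Markov networks.

*Keywords.* Probabilistic reasoning; Explanation; Approximation; Treewidth; Complexity

## 1. Introduction

The graph of a belief network is usually settled before its numbers are, so one would like to know what the graph alone implies about the cost of reasoning. We study this question for the problem of finding a most probable instantiation of all the variables, known as MAP or MPE.

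Shimony [20] proved that the problem is NP-hard for in-degree and out-degree 2, even with empty evidence. As nothing could be clamped, he used *probability drains*: nodes that become random when a constraint above them is violated, and so lower the probability of the offending instantiation. Evidence can make a violation impossible, whereas drains charge a price limited by the number of descendants available. A topology may therefore be hard for exact computation and still permit a good approximation. We determine the extent to which this happens.

For exact reasoning, large treewidth is known to be an obstacle on every class of graphs, under suitable assumptions [4,13,16]. Kwisthout [12] extended this to several forms of approximation for partial MAP. These results do not identify the ratio attainable on a given graph. Hardness results for particular ratios [1,18] let the reduction choose the graph. On the algorithmic side, a standard approach is to discard dependencies until the treewidth is small [7,11]. Romero, Wrochna and Živný [19] give a general condition of this kind under which constraint satisfaction has an approximation scheme, and ask whether it is necessary. To our knowledge, no lower bound matching the loss of such methods was known for arbitrary graphs.

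We give a bound that matches up to a factor $n^\varepsilon$ in the logarithm of the ratio. It concerns subexponential-time algorithms, uses a number of states that depends on $\varepsilon$, and needs the circuit assumption stated in Section 3. Within these limits, exact computation on an ancestral part followed by greedy completion is optimal on every class of topologies of logarithmic in-degree.

The difficulty is that a grid minor guarantees only one violated constraint, whose drains may be few. Disjoint grid minors do not suffice either: their drains may coincide, and a dense graph has far fewer disjoint minors than drains. We need one placement of the variables of a hard problem that survives every cheap set of violations. Theorem 4, our main technical result, provides it.

Sections 2 and 3 give the definitions and state the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 derives the threshold and treats evidence and Markov networks.

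## 2. Belief networks and their topology

A belief network consists of a directed acyclic graph (DAG) $G=(V,E)$ with $n=|V|$, and a table of rational probabilities $P(x_v\mid x_{\pi(v)})$ for each node $v$ with parent set $\pi(v)$. An instantiation $x$ has probability

$$P(x)=\prod_{v\in V}P(x_v\mid x_{\pi(v)}). \tag{1}$$

Each node counts as its own ancestor and descendant. A set of nodes is *closed* if it contains all descendants of its members. Connectivity and treewidth ($\operatorname{tw}$) refer to the underlying undirected graph. Logarithms are to base 2.

The *drain number* of $G$ at width $w$ is

$$\tau_w(G)=\min\{|T| : T\text{ is closed and }\operatorname{tw}(G-T)\le w\}. \tag{2}$$

For an infinite class $\mathcal G$ of DAGs, put

$$\gamma(\mathcal G)=\lim_{\varepsilon\downarrow0}\ \limsup_{G\in\mathcal G,\ n\to\infty}\frac{\log(1+\tau_{n^\varepsilon}(G))}{\log n}. \tag{3}$$

The limit exists by monotonicity and lies in $[0,1]$.

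For example, fix $0<a<1$. Take an $\ell\times\ell$ grid, $\ell=\lfloor n^{a/2}\rfloor$, with edges directed rightwards and downwards, and arrange the other nodes in a directed path.

- Suppose the path leaves the bottom right corner. Every closed set that meets the grid contains the path, so $\gamma=1$.
- Suppose the path enters the top left corner. The grid is closed, and the complement of a closed set has at most $2w\ell$ grid nodes if its treewidth is at most $w$. Hence $\gamma=a$.

The two networks have the same undirected graph, and in-degree and out-degree 2.

## 3. MAP approximation problems

Until Section 6 the evidence is empty. Write $P^*=\max_xP(x)$. An instantiation $x$ has *ratio* $R$ if $P(x)\ge P^*/R$.

**Theorem 1.** *Given an integer $w\ge1$ and a network on $G$ with $s$ table entries and at most $q$ states per node, one can find an instantiation of ratio*
$$q^{O(w\log^2n)\,\tau_w(G)}$$
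*in time $s^{O(w\log n)}$ times a polynomial in the input length.*

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$, $q$ and $n_0$ with the following property. Let $G$ be any DAG with $n\ge n_0$ nodes, and put*
$$g=\tau_{n^\varepsilon}(G)/n^\varepsilon,\qquad p=(3/q)^n.$$
*Every graph $\Phi$ on $\lceil n^\delta\rceil$ vertices can be transformed into a $q$-state network on $G$ such that $P^*=p$ if $\Phi$ is 3-colourable, and $P^*\le2^{-g}p$ otherwise. The transformation takes time polynomial in the size of the tables, given $O(n\log n)$ bits of advice that depend only on $G$ and $\varepsilon$.*

Both theorems are unconditional. To turn the second into a lower bound we use the following assumption.

**(A)** There is $\kappa>0$ such that, for all large $m$, deciding 3-colourability of $m$-vertex graphs requires circuits of size at least $2^{m^\kappa}$.

The assumption is non-uniform, as in [4], so the graphs of the class need not be easy to construct. We do not use the exponential time hypothesis, whose refutation has been announced (see [21]).

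**Corollary 3.** *Let $\mathcal G$ be an infinite class of DAGs of in-degree $O(\log n)$, and let $\gamma=\gamma(\mathcal G)$. Ignore factors polynomial in the input length in running times.*

*(a) For every fixed $q$ and $\varepsilon>0$, ratio $2^{O(n^{\gamma+\varepsilon})}$ is achievable for $q$-state networks on $\mathcal G$ in time $2^{O(n^\varepsilon)}$.*

*(b) Assume (A). For every $0\le\gamma'<\gamma$ there are $q$ and $\varepsilon>0$ such that ratio $2^{O(n^{\gamma'})}$ is not achievable for $q$-state networks on $\mathcal G$ in time $2^{O(n^\varepsilon)}$.*

The bound on the in-degree serves only to keep the tables of polynomial size.

## 4. The lower bound: proof

We state a theorem about undirected graphs, deduce Theorem 2 from it, and then prove it.

### 4.1. Definition of layouts

A *layout with $M$ labels* in a graph $G=(V,E)$ is a family $X_1,\dots,X_M$ of subsets of $V$. A vertex *has label* $a$ if it lies in $X_a$. The *congestion* is the largest number of labels of a vertex.

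Two sets *touch* if they intersect or are joined by an edge. A graph *carries* the layout if it has nonempty connected sets $Y_a\subseteq X_a$, $1\le a\le M$, every two of which touch. An edge set $F$ *breaks* the layout if $G-F$ does not carry it.

For example, in an $M\times M$ grid, give label $a$ to row $a$ and column $a$. The grid carries this layout, and the congestion is 2. The same applies to any graph with this grid as a minor, by labelling the branch sets.

A *cost* is a function $\nu:2^E\to[0,\infty]$ with $\nu(\emptyset)=0$ and $\nu(F\cup F')\le\nu(F)+\nu(F')$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$, $c$ and $n_0$ such that the following holds. For every graph $G$ with $n\ge n_0$ vertices and every cost $\nu$, there is a layout with $m=\lceil n^\delta\rceil>c$ labels and congestion at most $c$, all of whose breaking sets have cost at least*

$$n^{-\varepsilon}\min\{\nu(F):\operatorname{tw}(G-F)\le n^\varepsilon\}. \tag{4}$$

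The layout is chosen before the edges are deleted. Only the sets $Y_a$ may depend on the deletion.

### 4.2. Transforming 3-colouring to MAP

Let $G$ be a DAG. For $F\subseteq E$, let $T(F)$ be the set of descendants of the heads of the edges in $F$, and let $\nu(F)=|T(F)|$. This is a cost. The set $T(F)$ is closed and $G-T(F)$ is a subgraph of $G-F$, so the quantity (4) is at least $g$. The layout supplied by Theorem 4 is our advice.

Let $\Phi$ have vertex set $\{1,\dots,m\}$. Put $d=3^c$ and $q=3d$, and construct the network as follows.

1. Each node has $d$ *data states* and $2d$ *alarm states*. A data state assigns one of three colours to each label of the node. Unused coordinates are ignored.

2. Given the states of its parents, a data state of $v$ is *acceptable* if all parents are in data states and the following holds. For every label $a$ of $v$ and every label $b$ of a node $u\in\pi(v)\cup\{v\}$, the colour of $a$ at $v$ and the colour of $b$ at $u$ are equal if $a=b$, and different if $ab$ is an edge of $\Phi$.

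3. Each acceptable data state has probability $1/d$, and the other data states have probability 0. The remaining mass is divided equally among the alarm states.

Each node thus combines the roles of the followers, AND nodes and drains of [20].

Let $x$ have positive probability, and let $T$ be its set of nodes in alarm states. A child of such a node has no acceptable data state, so $T$ is closed. Every alarm state has conditional probability at most $1/(2d)$. By (1),

$$P(x)\le d^{-n}2^{-|T|}=2^{-|T|}p. \tag{5}$$

If $\Phi$ has a proper 3-colouring, write it into every node. All the resulting states are acceptable, so $P^*=p$.

Now suppose that $\Phi$ is not 3-colourable. Let $F$ consist of the edges with head in $T$. We claim that $F$ breaks the layout.

Otherwise take sets $Y_1,\dots,Y_m$ witnessing that $G-F$ carries it. The nodes of $T$ are isolated in $G-F$. If some $Y_a$ contained one, it would equal that single node, and all $m>c$ sets would contain it. Hence all the $Y_a$ avoid $T$. By connectivity and acceptability, the nodes of $Y_a$ give label $a$ one common colour. Since the sets touch pairwise, these colours form a proper colouring of $\Phi$, a contradiction.

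Thus $|T|\ge\nu(F)\ge g$, and (5) gives $P^*\le2^{-g}p$. This proves Theorem 2, given Theorem 4.

### 4.3. Facts about graphs

The *treedepth* $\operatorname{td}(H)$ is the least height, counted in vertices, of a rooted forest on $V(H)$ in which every edge of $H$ has one end above the other. We use these standard facts [17]:

- In such a forest, each connected set of $H$ has a *top* vertex, which lies above all its other vertices.
- Treedepth is monotone under taking subgraphs, and equals the maximum over the components.
- A connected graph satisfies $\operatorname{td}(H)=1+\min_v\operatorname{td}(H-v)$.
- On at most $n$ vertices, $\operatorname{tw}(H)\le\operatorname{td}(H)=O((\operatorname{tw}(H)+1)\log n)$.

We also use three published theorems.

**(F1)** (Dvořák [8]; see also [17].) For every $\eta\in(0,1)$ there are $L$ and $\mu_0>0$ such that every sufficiently large $k$-vertex graph of minimum degree at least $k^\eta$ contains a subdivision of $K_{\lfloor k^{\mu_0}\rfloor}$ whose paths have at most $L$ edges.

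**(F2)** (Chekuri and Chuzhoy [6].) Treewidth at least a fixed polynomial in $M$ forces an $M\times M$ grid minor.

**(F3)** (Chekuri and Chuzhoy [5].) A graph of treewidth $k$ has $h$ vertex-disjoint subgraphs of treewidth at least $r$ whenever $hr^2\le k/\operatorname{polylog}k$, for a fixed polylogarithmic function.

**Lemma 5.** *For every $\eta\in(0,1)$ there are $L$ and $\mu>0$ such that the following holds for large $n$. Every graph $J$ with at most $n$ vertices and more than $n^\eta|V(J)|$ edges contains, for each $N\le n^\mu$, a subdivision of $K_N$ whose paths have at most $L$ edges.*

*Proof.* The graph has a subgraph of minimum degree greater than $n^\eta$. Its order $k$ satisfies $n^\eta<k\le n$. Apply (F1) and put $\mu=\eta\mu_0$. ∎

The next lemma is an Erdős–Pósa bound of the kind derived in [5]. For fixed $M$, let $\operatorname{gr}(H)$ be the largest number of vertex-disjoint connected subgraphs of $H$ that each have an $M\times M$ grid minor.

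**Lemma 6.** *There is a constant $b\ge1$ such that the following holds for $M\ge2$ and large $n$. Every graph $H$ on at most $n$ vertices has a set of at most $\operatorname{gr}(H)(M\log n)^b$ vertices whose removal leaves treedepth at most $(M\log n)^b$.*

*Proof.* By (F2) and (F3), each subgraph $Q$ has a tree decomposition with bags of size at most $(\operatorname{gr}(Q)+1)\lambda$, where $\lambda=(M\log n)^{O(1)}$.

Suppose $\operatorname{gr}(Q)\ge1$. Each edge of the decomposition tree defines two sides, which are disjoint once their common separator is removed. At most one side has $\operatorname{gr}>\operatorname{gr}(Q)/2$. Direct the edge towards that side, if there is one. Some bag has no outgoing edge. It has at most $2\lambda\operatorname{gr}(Q)$ vertices, and its removal leaves components with $\operatorname{gr}\le\operatorname{gr}(Q)/2$.

Apply this recursively, starting from $H$. There are at most $1+\log n$ levels. The subgraphs on one level are disjoint, so each level removes at most $2\lambda\operatorname{gr}(H)$ vertices. The remainder has $\operatorname{gr}=0$, hence treedepth $O(\lambda\log n)$. ∎

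### 4.4. Existence of fault-tolerant layouts

We show that if every layout can be broken cheaply, then the union of at most $n^\varepsilon$ cheap sets reduces the treewidth. It is convenient to describe this as a game.

Fix $\varepsilon$ and an integer $m\ge3$. A layout with $M\ge m^2$ labels is *thin* if its congestion is at most $M/m^2$. In one *move* we name a thin layout, and an adversary deletes edges so that the current graph no longer carries it. Deletions are permanent.

We maintain a set $Z$ outside which the treedepth is small. The following lemma shrinks $Z$.

**Lemma 7.** *For every $\beta\in(0,\varepsilon/12]$ there is $\alpha\in(0,\beta]$ such that the following holds for large $n$ and $3\le m\le n^\alpha$. Suppose the current graph $G'$ satisfies $\operatorname{td}(G'-Z)\le n^\alpha$. In at most $n^{\varepsilon/2}$ moves we can force a graph $G''$ that has a set $Z'$ with*
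$$|Z'|\le n^{-\varepsilon/4}|Z|,\qquad \operatorname{td}(G''-Z')\le n^\beta.$$

*Proof.* Put $\eta=\beta/(6b)$, and take $L,\mu$ from Lemma 5. Set

$$\alpha=\min\Big\{\eta,\frac{\mu}{13L},\frac{\varepsilon}{75L}\Big\},\qquad D=\lceil n^\eta\rceil,\qquad t=\lfloor n^\alpha\rfloor,\qquad k=|Z|.$$

We may assume $k\ge1$. Note that $t,m\le D$.

Fix a forest of height at most $t$ witnessing the treedepth of $G'-Z$. It remains a witness as edges are deleted. Call its vertices *hubs*. For a hub $h$, let $\Gamma(h)$ be the set of vertices reachable from $h$ in the current graph using only $h$ and vertices below it. For $z\in Z$, let $\Gamma(z)=\{z\}$.

Define a graph $B$ on $V$ by joining distinct vertices $u,v$ when at least one is in $Z$ and a current edge joins $\Gamma(u)$ to $\Gamma(v)$. No two hubs are adjacent in $B$. As the game proceeds, $B$ can only lose edges.

A layout in $B$ has a *lift*, in which each hub also receives all labels of the hubs above it. Lifting multiplies the congestion by at most $t$. Replacing each $Y_a$ by $\bigcup_{u\in Y_a}\Gamma(u)$ preserves connectivity and touching. Therefore, at any time,

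$$B\text{ carries a layout}\ \Longrightarrow\ \text{the current graph carries its lift}. \tag{6}$$

*Step 1: removing short clique subdivisions.* This step uses colour coding [2]. Put $M=tm^2$ and $N=2M^{4L}$. Then $M\ge9$, and $N\le2n^{12L\alpha}\le n^\mu$ for large $n$. Call a subdivision of $K_N$ *short* if its paths have at most $2L$ edges.

Give each vertex of $V$ one label from $\{1,\dots,M\}$, uniformly and independently. We claim that a fixed short subdivision carries this layout with probability at least $1/2$.

Expose the labels of $M^2$ branch vertices. A given label is missing with probability at most $e^{-M}$. If none is missing, choose among these vertices a representative $r_a$ of each label $a$.

Fix $a\ne a'$. Each of the at least $M^{4L}$ other branch vertices gives a path through it from $r_a$ to $r_{a'}$. These paths have disjoint, unexposed interiors of at most $4L-1$ vertices. The probability that no interior is entirely labelled $a$ is at most
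$$\big(1-M^{-(4L-1)}\big)^{M^{4L}}\le e^{-M}.$$
If such an interior exists for every ordered pair, let $Y_a$ consist of $r_a$ and one such interior for each $a'\ne a$. These sets are connected and touch pairwise. The total failure probability is at most $(M+M^2)e^{-M}<1/2$, which proves the claim.

There are at most $(n+1)^{2LN^2}$ possible short subdivisions with vertices in $V$. By a union bound, there is a list of $O(LN^2\log n)\le n^{\varepsilon/3}$ labellings such that each short subdivision carries at least one of them.

The lifts of these labellings have congestion at most $t=M/m^2$, so they are thin. Play them all. By (6), $B$ now contains no short subdivision. Lemma 5 then gives:

$(*)$ If $B$ contains a graph obtained from $J$ by subdividing each edge at most once, then $|E(J)|\le D|V(J)|$.

*Step 2: passing to a graph of size nearly linear in $k$.* The counting here is familiar from kernelization on sparse graphs [9]. Call a hub *big* if its present degree in $B$ exceeds $2D$, and *small* otherwise. This classification stays fixed from now on.

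If there are $j$ big hubs, $(*)$ gives $2Dj\le D(k+j)$, so $j\le k$. Let $Z^+$ consist of $Z$ and the big hubs. Define $H$ on $Z^+$ by joining two vertices if they are adjacent in $B$ or have a common small neighbour in $B$. Like $B$, the graph $H$ can only lose edges.

By $(*)$, there are at most $2Dk$ edges of the first kind. To count the second kind, take a maximal list of distinct small hubs, each assigned a different pair of its neighbours. By $(*)$, the list has at most $Dk$ entries. By maximality, every pair with a common small neighbour lies in the neighbourhood of a listed hub. Each such neighbourhood contains at most $2D^2$ pairs. Hence

$$|E(H)|\le2Dk+2D^3k\le4D^3k. \tag{7}$$

*Step 3: removing grids in parallel.* Consider grids of side $M'=4D^4$. As long as $\operatorname{gr}(H)\ge kn^{-\varepsilon/3}$, make the following move.

Take $\operatorname{gr}(H)$ disjoint subgraphs with such a grid minor, and give each its row-and-column layout, using the same $M'$ labels in all of them. Give each small hub all the labels of its neighbours in $B$. This layout has congestion at most $4D$. Its lift has congestion at most $4Dt\le M'/m^2$, so it is thin. Play the lift.

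If one of the chosen subgraphs of $H$ survived intact, it would supply connected, pairwise touching sets $Y_a$ in $H$. Adding to each $Y_a$ its small neighbours would show that $B$ carries the layout, contrary to (6). So each chosen subgraph loses an edge, and the move removes at least $kn^{-\varepsilon/3}$ edges from $H$.

By (7), there are at most $4D^3n^{\varepsilon/3}$ such moves. Together with Step 1 this is at most $n^{\varepsilon/2}$, for large $n$.

Let $G''$ be the final graph. For large $n$ we have $(M'\log n)^b\le n^{5\beta/6}$. Lemma 6 therefore gives $Z'\subseteq Z^+$ with

$$|Z'|\le kn^{-\varepsilon/3+5\beta/6}\le kn^{-\varepsilon/4},\qquad \operatorname{td}(H-Z')\le n^{5\beta/6}. \tag{8}$$

*Step 4: returning to $G''$.* A *segment* is a path of $G''$ with distinct ends in $Z$ and a nonempty interior consisting of hubs. If $h$ is the top of its interior, the interior lies in $\Gamma(h)$. Both ends are then adjacent to $h$ in $B$. Thus in $H$ the ends are adjacent to each other if $h$ is small, and are both adjacent to $h$ if $h$ is big.

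For a connected set $Q$ of $G''-Z'$, let $R(Q)$ consist of $Q\cap Z$ and the big hubs that are tops of interiors of segments within $Q$. Then $R(Q)\subseteq Q$, and $R$ is monotone under inclusion. Splitting paths at their vertices in $Z$ shows that $H[R(Q)]$ is connected or empty.

We prove by induction on $|Q|$ that
$$\operatorname{td}(G''[Q])\le t+\operatorname{td}(H[R(Q)]).$$
If $R(Q)$ is empty, $Q$ consists of hubs and the bound is immediate. Otherwise choose $v\in R(Q)$ whose removal lowers the treedepth of $H[R(Q)]$ by one. Each component $Q'$ of $G''[Q]-v$ has $R(Q')\subseteq R(Q)\setminus\{v\}$. Apply the induction hypothesis to these components and add one for $v$.

With (8), this yields $\operatorname{td}(G''-Z')\le t+n^{5\beta/6}\le n^\beta$. ∎

*Proof of Theorem 4.* Put $r=\lfloor4/\varepsilon\rfloor+1$ and $\beta_r=\varepsilon/12$. For $i=r,\dots,1$, let $\beta_{i-1}$ be the constant $\alpha$ that Lemma 7 gives for $\beta_i$. Set
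$$\delta=\beta_0/2,\qquad m=\lceil n^\delta\rceil,\qquad c=\lceil1/\delta\rceil.$$

Start with $Z=V$ and apply Lemma 7 with $\beta_1,\dots,\beta_r$ in turn. At the end $|Z|\le n^{1-r\varepsilon/4}<1$, so $Z$ is empty. Hence, for large $n$ and against any adversary, at most $rn^{\varepsilon/2}\le n^\varepsilon$ moves force the treewidth down to at most $n^\varepsilon$.

Among the layouts with $m$ labels and congestion at most $c$, choose one whose cheapest breaking set has the largest cost, and call that cost $g^*$. Breaking sets exist, since $m>c$ implies that $E$ is one.

Every thin layout can be broken at cost at most $g^*$. To see this, retain a uniformly random set of $m$ of its $M$ labels. A given vertex retains more than $c$ labels with probability at most
$$(M/m^2)^{c+1}(m/M)^{c+1}=m^{-(c+1)}<1/n.$$
Some choice therefore has congestion at most $c$. A set that breaks the retained layout also breaks the original one.

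Let the adversary always delete such a set. The union $F$ of the deleted sets satisfies $\operatorname{tw}(G-F)\le n^\varepsilon$, and subadditivity gives $\nu(F)\le n^\varepsilon g^*$. So $g^*$ is at least (4). ∎

## 5. The upper bound: proof

### 5.1. Greedy completion

Let $T$ be closed. The nodes outside $T$ form a belief network of their own, whose maximum probability is at least $P^*$. Find its MAP, and then visit $T$ in topological order, giving each node its most probable state. Each of these nodes contributes a factor of at least $1/q$, so the result has ratio $q^{|T|}$.

Suppose we have a tree decomposition of $G-T$ with bags of size at most $k$. Adding to each bag the parents of its members gives a junction tree whose clusters have at most $s^k$ instantiations. Max-product propagation [14] then finds the required MAP. Theorem 1 thus follows from the next lemma.

### 5.2. Finding the closed set

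**Lemma 8.** *In time $n^{O(w)}$ one can find a closed set $T$ of size $O(w\log^2n)\tau_w(G)$, together with a tree decomposition of $G-T$ of width $O(w\log n)$.*

We adapt the round-or-separate method that Bansal, Reichman and Umboh [3] used for edge deletion. The additional difficulty is that different subproblems can share descendants.

*Proof.* *A single split.* Let $Q\subseteq V$ with $|Q|\ge2$, and let $W\subseteq Q$ be closed in $G[Q]$. A *$\theta$-split* is a pair $(C,R)$ such that:

- $C\subseteq Q$ and $|C|\le w+1$;
- $R\subseteq W\setminus C$ is closed in $G[Q]$;
- each component of $G[Q]-C-R$ has at most $\theta|Q|$ nodes.

We give a subroutine that finds a $3/4$-split with $|R|\le\rho f$ whenever there is a $1/2$-split with $|R|=f$. Here $\rho=O(\log n)$ is an integer.

Try every $C$, and work in $G[Q]$. Let $W_C$ consist of the nodes of $W$ with no descendant in $C$. Form a hypergraph on $Q$. For each $v\in W_C$ it has a unit-cost hyperedge $e_v$, consisting of the ancestors of $v$ in $W_C$ and their parents outside $C$. It also has, at prohibitive cost, each edge of $G[Q]-C$ whose head is outside $W_C$.

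If $(C,R)$ is a $1/2$-split, then $R\subseteq W_C$. Delete $e_v$ for $v\in R$. Each remaining hyperedge is a connected set of $G[Q]-C-R$, so the hypergraph now has components of size at most $|Q|/2$. When such a cut of cost $f$ exists, the balanced-cut algorithm of Leighton and Rao [15] finds, in polynomial time, a cut of cost at most $\rho f$ with components of size at most $3|Q|/4$.

Conversely, suppose this cut consists of the $e_v$ with $v\in R'$. Let $R$ consist of the nodes all of whose descendants in $G[Q]$ lie in $R'$. Then $R\subseteq R'$ is closed in $G[Q]$, and each edge of $G[Q]-C-R$ lies in an uncut hyperedge. So $(C,R)$ is a $3/4$-split. The subroutine returns the best split found over all $C$, if any.

*Rounding.* For $\tau=0,1,\dots,n$, consider vectors $y\in[0,1]^V$ with
$$y(V)\le\tau,\qquad y_u\le y_v\ \text{ for each edge }u\to v,$$
where $y(Q)$ denotes $\sum_{v\in Q}y_v$. Put $k=(w+1)\lceil\log_{4/3}n\rceil$. Given $y$, start with $T=\{v:y_v\ge1/(2k)\}$, which is closed and has at most $2k\tau$ nodes.

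Process pairs $(Q,S)$ recursively, beginning with the components $Q$ of $G-T$ and $S=\emptyset$. Throughout, all neighbours of $Q$ lie in $S\cup T$.

If $|Q|\le w+1$, stop. Otherwise let $W$ consist of the nodes of $Q$ with no descendant in $S$, and run the subroutine. If it returns $(C,R)$ with $|R|\le2\rho\,y(Q)$, add $R$ to $T$ and process each component of $G[Q]-C-R$ with the set $S\cup C$. In any other case the rounding *fails*.

The set $T$ stays closed, because no node of $R$ has a child in $S$. The recursion has depth at most $\log_{4/3}n$, so $|S|\le k$ and $y(S)\le1/2$.

Suppose the rounding never fails. The sets $Q$ at one depth are disjoint, so $|T|=O(k+\rho\log n)\tau$. The bags $S\cup C$, with $S\cup Q$ at the leaves, give a tree decomposition of $G-T$ of width $O(k)$.

*Separation.* Let $T^*$ attain (2), and consider a pair $(Q,S)$ at which the rounding fails. If $T^*\cap S=\emptyset$, then $T^*\cap Q$ is a subset of $W$ that is closed in $G[Q]$. Its removal leaves treewidth at most $w$, so it is part of a $1/2$-split.

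Consequently, if the subroutine returned nothing, the indicator vector of $T^*$ satisfies $y(S)\ge1$. If it returned $(C,R)$, that vector satisfies
$$\rho\,y(Q)+|R|\,y(S)\ge|R|.$$
In either case the current $y$ violates the inequality, since $y(S)\le1/2$ and, in the second case, $\rho\,y(Q)<|R|/2$.

We may therefore use the rounding as a separation oracle in the ellipsoid method [10]. After polynomially many calls, either the rounding succeeds or the inequalities are shown to be infeasible. The latter is impossible for $\tau=\tau_w(G)$. Hence the first success has $\tau\le\tau_w(G)$. ∎

## 6. Corollaries and other results

*Proof of Corollary 3.* For fixed $q$ and in-degree $O(\log n)$, the tables have polynomially many entries.

For (a), apply Theorem 1 with $w=\lceil n^{\varepsilon/2}\rceil$. By (3), $\tau_w(G)\le n^{\gamma+o(1)}$ on $\mathcal G$, which gives both bounds.

For (b), choose $\varepsilon_1>0$ such that infinitely many $G\in\mathcal G$ have $\tau_{n^{\varepsilon_1}}(G)\ge n^{\gamma'+2\varepsilon_1}$. Theorem 2 supplies $q$ and $\delta$, and on these graphs $g\ge n^{\gamma'+\varepsilon_1}$. For large $n$, an algorithm of ratio $2^{O(n^{\gamma'})}$ distinguishes the two cases of that theorem, since we can evaluate the probability of its output.

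If the algorithm takes time $2^{O(n^\varepsilon)}$, hardwiring $G$ and the advice gives circuits of size $2^{O(m^{\varepsilon/\delta})}$ for 3-colourability, for infinitely many $m$. This contradicts (A) when $\varepsilon<\kappa\delta$. ∎

To exclude only polynomial-time algorithms in (b), it suffices to assume that 3-colourability has no polynomial-size circuits on any infinite set of input sizes.

**Evidence.** Let a set $O$ of nodes be observed. Edges leaving $O$ can be removed by substituting the observed values, so assume there are none. Define $\tau_w(G,O)$ by adding the condition $T\cap O=\emptyset$ to (2), with value $\infty$ if no such set exists. Let $P^*$ now be the maximum joint probability of an instantiation that agrees with the evidence.

Theorem 1 holds with $\tau_w(G,O)$ whenever this is finite. In Lemma 8, require $y_v=0$ on $O$ and exclude the ancestors of $O$ from $W$.

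Theorem 2 holds with $\tau_w(G,O)$ and $p=d^{-(n-|O|)}$. Set $\nu(F)=\infty$ when $T(F)$ meets $O$. Let an observed node be true exactly when it would have had an acceptable data state, and take as evidence that all observed nodes are true. The alarm set is then closed and avoids $O$. After choosing an acceptable data state for each observed node, the argument of Section 4.2 applies unchanged. If $\tau_{n^\varepsilon}(G,O)=\infty$, the gap is between positive and zero probability.

**Markov networks.** Fix an undirected graph with a nonnegative integer strength $\sigma_e$ on each edge, and allow any pairwise potentials with values in $[2^{-\sigma_e},1]$. Let $\tau_w^\sigma$ be the least total strength of an edge set whose removal leaves treewidth at most $w$. Ignoring such a set and solving the remainder exactly gives ratio $2^{\tau_w^\sigma}$.

For the converse, apply Theorem 4 to $\nu(F)=\sum_{e\in F}\sigma_e$. The states of a vertex are the 3-colourings of its labels that are proper in $\Phi$; if there are none, $\Phi$ is not 3-colourable. An edge has potential 1 when its ends satisfy the equalities and inequalities of Section 4.2, and $2^{-\sigma_e}$ otherwise.

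If $\Phi$ is 3-colourable, the largest product of potentials is 1. If it is not, the violated edges of any instantiation break the layout, so the product is at most $2^{-\tau_w^\sigma/n^\varepsilon}$, where $w=n^\varepsilon$. The analogue of Theorem 2 therefore holds for every sufficiently large graph and every choice of strengths.

**Limitations.** The number of states in the lower bound grows as $\varepsilon$ decreases, so we have not determined the threshold for binary variables. The factor $n^\varepsilon$ is also too large to decide which classes have approximation schemes, the question raised in [19]. We do not know whether Theorem 4 holds with a loss polynomial in $m$ and $\log n$.
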